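\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\pmax}{p_{\max}}
\newcommand{\pact}{p_{\mathrm{act}}}
\title{Steady States and Order-Optimal Re-scaling \\ of Backpressure on a Heterogeneous Merge Junction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpressure is a standard adaptive controller for queuing networks, and its delay depends on the weights given to the queues. We study this dependence on a junction that merges $n$ queues with constant inflows into a constant downstream queue. We first extend the steady-state bounds of Carpentier and Blandin from two queues in one regime to any $n$, any weights and any load below capacity. We then compare the total time spent in the junction with that of an optimal schedule. Let $k$ be the ratio of the extreme capacities, let the inflows be proportional to the capacities, and let the downstream queue be empty. The worst-case ratio is then $\Theta(k\min(n,k))$ for classical backpressure and $\Theta(\min(n,k))$ for the re-scaling of Carpentier and Blandin. We give explicit weights, computed from the capacities alone, whose ratio is $\mathcal{O}(1+\log\min(n,k))$ at every load, and we prove that no load-independent weights have a better worst-case order. For inflows that need not be proportional, the best worst-case ratio of demand-independent weights is $\Theta(n)$.
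\end{abstract}

\section{Introduction}

We study how green time should be shared among roads of unequal capacity that meet at a junction. The backpressure algorithm~\cite{TE92} makes this decision from local queue sizes and stabilizes every demand strictly below capacity without knowing it. It has been adapted to traffic signals in many forms, see~\cite{Var13} and the survey~\cite{ATGL26}. The queues can be weighted without losing stability, so the weights are available for reducing delay. Their effect on a fixed stochastic network in heavy traffic is analyzed in~\cite{Sto04,LMSS19}.

Carpentier and Blandin~\cite{CB19} examined the weights on a deterministic $2\times1$ junction with capacities $c$ and $kc$ and proportional inflows. Their Theorem~1 bounds both queues in steady state, in a regime called $R1$ where exactly one queue is saturated. Their Theorem~2 approximates the saturated queue by the midpoint of these bounds, and finds that dividing each queue by its capacity can gain a factor $k$. We know of no later extension of these theorems. They do not cover larger junctions, and they do not say how far either algorithm is from the best weights or from the best schedule.

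More is known when an activation always empties the queue. Minimizing the average backlog is then the periodic maintenance problem, which obeys a square-root law and has constant-factor approximations~\cite{AW85,AGH98,BBNS02}. Related guarantees hold for Max-Weight policies in the age-of-information literature~\cite{KM19}, also under throughput constraints known to the scheduler~\cite{KSM18}. Serving the largest weighted queue is the greedy rule for bamboo trimming. Its backlog was bounded by $9$ times the total growth rate in~\cite{BGLPS22} and by $4$ times in~\cite{Kus22}, and it can reach $2.076$ times that rate~\cite{JK26}. Finite capacities change the problem: when an activation removes only one unit, the greedy backlog can be of order $\log n$, even with constant inflows~\cite{ABFGGP03}.

In this work we treat the $n\times1$ junction with finite capacities, constant inflows and a constant downstream queue $Q$, at all loads below capacity. Our contributions are:
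\begin{itemize}
\item steady-state bounds for all $n$, weights, inflows and $Q$, with an explicit time after which the upper bounds hold. They contain Theorem~1 of~\cite{CB19} as a special case (Theorem~\ref{th:steady});
\item for proportional inflows, a bound on the priorities with a constant independent of $n$, $k$ and the load. It is tight up to a constant when $Q=0$ and the load is at least $1/2$ (Theorem~\ref{th:level});
\item a new re-scaling, and the worst-case orders in Table~\ref{tab} (Theorems~\ref{th:main} to~\ref{th:arb}). For $Q=0$, proportional inflows and $n\ge k$, the new weights can gain a factor of order $k^2$ over classical backpressure, and of order $k$ over the weights of~\cite{CB19}.
\end{itemize}

\begin{table}[htb]
\centering
\begin{tabular}{lcc}
\hline
Weights & Proportional inflows & Arbitrary inflows\\
\hline
classical, $\gamma_i=1$ & $\Theta(k\min(n,k))$ & $\Theta(nk)$\\
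re-scaling of~\cite{CB19}, $\gamma_i=1/c_i$ & $\Theta(\min(n,k))$ & $\Theta(n)$\\
best function of the capacities & $\Theta(1+\log\min(n,k))$ & $\Theta(n)$\\
\hline
\end{tabular}
\caption{\textbf{Worst-case ratio of total time to the optimum}, over junctions with at most $n$ upstream queues, heterogeneity at most $k$, $Q=0$, and any load below capacity. All constants are universal.}
\label{tab}
\end{table}

We begin with the model and a lower bound for all schedules. We next identify the priority levels that the junction can sustain and define the new weights. We then analyze the transient state, the steady state and the total time, and finish with junctions on which the bounds of Table~\ref{tab} are attained.

\section{Preliminaries}

\subsection{Network model}

There are $n\ge2$ upstream queues, with capacities $c_i>0$ and inflows $f_i>0$. As in~\cite{CB19}, the downstream queue has a constant size $Q\ge0$. In each slot $t$ at most one queue is activated, which we write $u_i(t)=1$, and
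\[
q_i(t+1)=q_i(t)-u_i(t)\min(q_i(t),c_i)+f_i .
\]
We assume $q_i(0)\ge f_i$, which holds after one slot in any case. Set
\[
\eta_i=\frac{f_i}{c_i},\qquad \rho=\sum_i\eta_i,\qquad k=\frac{\max_ic_i}{\min_ic_i},\qquad \kappa=\min(n,k).
\]
Throughout the article the \emph{load} satisfies $\rho<1$. The demand is \emph{proportional} if all $\eta_i$ have a common value $\eta$. The junction of~\cite{CB19} is the proportional case with $n=2$.

In terms of $x_i=q_i/f_i\ge1$ and $M_i=1/\eta_i$, the dynamics is a Lindley recursion:
\[
x_i(t+1)=(x_i(t)-M_iu_i(t))^++1 .
\]
Write $N_i[s,t]$, $N_i[s,t)$ and $N_i(s,t)$ for the number of activations of $i$ in the indicated interval. For $s\le t$, at least one of the following holds:
\begin{align}
x_i(t)&=x_i(s)+(t-s)-M_iN_i[s,t),\label{A}\\
x_i(t)&=(t-v)-M_iN_i(v,t)\quad\text{for some activation $v\in[s,t)$ of $i$.}\label{B}
\end{align}
Indeed, \eqref{B} holds for the last activation $v\in[s,t)$ with $x_i(v)<M_i$, and \eqref{A} holds if there is none.

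If an interval contains $N$ activations of $i$, cutting it after each of them gives at most $N+1$ \emph{pieces}. In the $m$-th slot of a piece we have $x_i\ge m$.

\subsection{Backpressure algorithm}

Given positive weights $\gamma_0,\gamma_1,\dots,\gamma_n$, the generalized backpressure algorithm of~\cite{CB19} activates in every slot a queue of largest \emph{priority}
\[
p_i=(\gamma_iq_i-\gamma_0Q)c_i=w_ix_i-\gamma_0Qc_i,\qquad w_i=\gamma_ic_if_i .
\]
Our results hold for every initial state and every way of breaking ties. We write $\pmax(t)=\max_ip_i(t)$. Queue $i$ has priority $P$ when its size is
\[
q_i^P=\frac{\gamma_0}{\gamma_i}Q+\frac{P}{\gamma_ic_i},\qquad\text{that is, when $x_i$ equals}\quad\theta_i=\frac{q_i^P}{f_i}\ge\frac{P}{w_i}.
\]
Since $q_i\ge f_i$, we always have $\pmax(t)\ge\pact:=\max_i(\gamma_if_i-\gamma_0Q)c_i$.

\subsection{Heterogeneous flows}

The \emph{total time} spent in the network per slot is
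\[
J=Q+\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_iq_i(t).
\]
We write $J(\gamma)$ for its value under backpressure, and $J^*$ for its infimum over all activation sequences. Define
\[
\mathcal M=\Big\{\mu:\ \mu_i\ge\eta_i,\ \sum_i\mu_i\le1\Big\},\qquad B=\min_{\mu\in\mathcal M}\sum_i\frac{f_i}{\mu_i},
\]
and let $\mu^*$ be the minimizer. This is the usual frequency relaxation~\cite{AGH98,BBNS02}, with minimum frequencies as in~\cite{KSM18}. We include the standard proof that it gives a lower bound.

\begin{proposition}\label{pr:opt}
$J^*\ge Q+B/2$.
\end{proposition}
\begin{proof}
Take a schedule with $J<\infty$. There is a sequence $T\to\infty$ along which $q(T)$ is bounded and each $N_i[0,T)/T$ has a limit $\mu_i$. From $q_i(T)\ge Tf_i-c_iN_i[0,T)$ we get $\mu\in\mathcal M$. A piece of length $m$ contributes at least $m^2/2$ to $\sum_{t<T}x_i(t)$. By the Cauchy--Schwarz inequality this sum is at least $T^2/(2N_i[0,T)+2)$. Hence $J\ge Q+\sum_if_i/(2\mu_i)$.
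\end{proof}

For proportional demand, choose $\lambda>0$ with $\sum_i\eta\max(1,\sqrt{c_i}/\lambda)=1$. The $i$-th term of this sum minimizes $f_i/\mu+\lambda^2\mu/\eta$ over $\mu\ge\eta$. By Lagrangian sufficiency,
\begin{equation}\label{mu}
\mu_i^*=\eta\max\Big(1,\frac{\sqrt{c_i}}{\lambda}\Big),\qquad B=D(\lambda),\qquad\text{where}\quad D(z)=\sum_j\min(c_j,z\sqrt{c_j}).
\end{equation}
The frequencies $\mu_i^*$ are thus proportional to $\sqrt{c_i}$ at low load and nearly equal at high load. Weights that ignore the load must cope with both ends and with everything in between.

\section{Stability Domain}

\subsection{Admissible levels}

Rather than classifying the queues as saturated or unsaturated, we ask how often each one can be activated with a priority above a given level.

\begin{definition}
A number $d_i>0$ is a \emph{spacing} of queue $i$ at level $P$ if $d_i\le M_i$ and either $d_i\le\theta_i$ or $d_i=\lfloor\theta_i\rfloor+1$. The level $P$ is \emph{admissible} if there are spacings with $\delta:=1-\sum_i1/d_i>0$.
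\end{definition}

At an admissible level $d_i>1$, so $\theta_i\ge1$. For any spacing and any integers $r$ and $j\ge0$,
\begin{equation}\label{space}
r>\theta_i+jM_i\quad\Longrightarrow\quad r\ge(j+1)d_i .
\end{equation}
This is clear if $d_i\le\theta_i$. Otherwise $r-jd_i$ is an integer larger than $\theta_i$, hence at least $d_i$.

The function $g(P)=\sum_i\max(\eta_i,w_i/P)$ is continuous on $(0,\infty)$. It decreases from $\infty$ to $\rho$, strictly as long as it exceeds $\rho$.

\begin{definition}
The \emph{balance priority} $p^*$ is the unique solution of $g(p^*)=1$.
\end{definition}

\begin{proposition}\label{pr:bal}
Every $P>p^*$ is admissible. For every $\mu\in\mathcal M$,
\[
\sum_iw_i\le p^*\le\max_i\frac{w_i}{\mu_i}.
\]
\end{proposition}
\begin{proof}
The numbers $d_i=\min(M_i,P/w_i)$ are spacings, and $\sum_i1/d_i=g(P)<1$. Next, $1=g(p^*)\ge\sum_iw_i/p^*$. Finally, $g(\max_iw_i/\mu_i)\le\sum_i\mu_i\le1$.
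\end{proof}

\subsection{A junction-dependent re-scaling}

For proportional demand, we will see that the total time is controlled by
\[
F(\gamma)=p^*\sum_i\frac1{\gamma_ic_i}=p^*\sum_i\frac{f_i}{w_i}.
\]
We propose the weights
\begin{equation}\label{new}
\gamma_i^\star=\frac{D(\sqrt{c_i})}{c_i^2}=\frac1{c_i^2}\sum_{j=1}^n\min\big(c_j,\sqrt{c_ic_j}\big),
\end{equation}
which involve only the capacities at the junction. They tune each queue for the load at which $\lambda=\sqrt{c_i}$, where its share of $B$ is largest. Paying a logarithm to serve a whole family of objectives is a familiar idea in network design~\cite{GE03}.

\begin{proposition}\label{pr:F}
For proportional demand and any load, $F(\gamma)\le RB$, with $R$ given by
\[
\begin{array}{c|ccccc}
\gamma_i&1&1/c_i&c_i^{-7/4}&\gamma_i^\star&\mu_i^*/(c_if_i)\\
\hline
R&k\kappa&\kappa&k^{1/4}&2+\log_2\kappa&1
\end{array}
\]
For $\gamma^\star$, one can also take $R$ to be the number of distinct capacities.
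\end{proposition}
\begin{proof}
Write $\sigma(y)=\max_iy_i/\min_iy_i$. Proposition~\ref{pr:bal} gives $F\le\max_j(w_j/\mu_j^*)\sum_if_i/w_i$. We have $f_i/w_i=(f_i/\mu_i^*)(\mu_i^*/w_i)$ and $w_j/\mu_j^*\le\gamma_jc_jB$, which yield respectively
\[
F\le\sigma(w/\mu^*)\,B\qquad\text{and}\qquad F\le n\,\sigma(\gamma c)\,B .
\]
The first bound gives the last column. For $\gamma_i=c_i^{-\alpha}$, equation~\eqref{mu} shows that $\log(w_i/\mu_i^*)$ is a continuous piecewise linear function of $\log c_i$, with slopes $2-\alpha$ and $3/2-\alpha$. So $\sigma(w/\mu^*)$ is at most $k^2$, $k$ and $k^{1/4}$ for $\alpha=0$, $1$ and $7/4$. The second bound gives the factors $nk$ and $n$ for $\alpha=0$ and $1$. This proves the first three columns.

The function $D(z)$ is nondecreasing and $D(z)/z$ is nonincreasing. For $\gamma^\star$ it follows that
\[
\frac{w_i}{\mu_i^*}=\frac{D(\sqrt{c_i})}{\max(1,\sqrt{c_i}/\lambda)}\le D(\lambda)=B .
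\]
Hence $p^*\le B$ and $F\le SB$, where $S=\sum_ic_i/D(\sqrt{c_i})$.

If $c_i$ is the $r$-th largest capacity, then $D(\sqrt{c_i})\ge rc_i$. Therefore $S\le1+\ln n\le2+\log_2n$.

Next, split the queues into at most $1+\log_4k$ classes, in each of which the capacities differ by a factor at most $4$. For $i$ in a class $C$ we have $D(\sqrt{c_i})\ge\frac12\sum_{j\in C}c_j$. Each class thus contributes at most $2$ to $S$, and $S\le2+\log_2k$. In the same way, a class of equal capacities contributes at most $1$.
\end{proof}

\section{Convergence properties}

Once a level $P$ is fixed, we call a slot $t$ \emph{high} if $\pmax(t)>P$ and \emph{low} otherwise. In a low slot every queue has $x_i\le\theta_i$. In a high slot the activated queue has $x_i>\theta_i$.

\subsection{Transient state}

We count the activations in a run of high slots, in the manner of real-time scheduling analysis~\cite{LL73}.

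\begin{lemma}\label{le:count}
Let $d_i$ be a spacing at level $P$, let $T\ge0$, and suppose that the slots $s+1,\dots,s+T$ are high. Then
\[
N_i[s,s+T]\le1+b_i+\frac{T}{d_i},\qquad\text{where}\quad b_i=\frac{(q_i(s)-q_i^P)^+}{c_i}.
\]
\end{lemma}
\begin{proof}
Let $s+r_1<s+r_2<\cdots$ be the activations of $i$ in $[s,s+T]$. It suffices to show that $r_m\ge(m-1-b_i)d_i$, which is clear for $m=1$. For $m\ge2$ the slot $t=s+r_m$ is high, so $x_i(t)>\theta_i$.

If \eqref{A} holds, then $x_i(s)\le\theta_i+b_iM_i$ gives $r_m>(m-1-b_i)M_i$. The claim follows because $r_m\ge0$ and $d_i\le M_i$.

If \eqref{B} holds with $v=s+r_l$, then $r_m-r_l>\theta_i+(m-1-l)M_i$. By \eqref{space} we get $r_m\ge r_l+(m-l)d_i$, and the claim follows by induction.
\end{proof}

\begin{corollary}\label{co:time}
If $P$ is admissible, the first low slot $t_0$ satisfies
\[
t_0\le\frac1\delta\Big(n+\sum_i\frac{(q_i(0)-q_i^P)^+}{c_i}\Big).
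\]
\end{corollary}
\begin{proof}
If the slots $0,\dots,T$ are high, summing Lemma~\ref{le:count} over $i$ gives $T+1\le n+\sum_ib_i+(1-\delta)T$. Hence $\delta(T+1)\le n+\sum_ib_i$.
\end{proof}

\subsection{Characterization of the steady state}

\begin{theorem}\label{th:steady}
Consider any weights, any $Q\ge0$ and any demand with $\rho<1$. Let $P$ be admissible with spacings $d_i$, and let $t_0$ be as in Corollary~\ref{co:time}. For all $i$ and all $t\ge t_0$,
\[
q_i(t)\le q_i^P+f_i+(n-2)f_id_i\le q_i^P+f_i+(n-2)c_i .
\]
Every queue is activated infinitely often, and after its first activation
\[
q_i(t)\ge\max\big(f_i,\ q_i^{\pact}+f_i-c_i\big).
\]
\end{theorem}
\begin{proof}
For the upper bound we must show that $x_i(t)\le\theta_i+1+(n-2)d_i$. This holds if $t$ or $t-1$ is low. Otherwise, let $s$ be the last low slot before $t$, and put $T=t-1-s\ge1$ and $A_j(r)=N_j[s,s+r]$. Since $s$ is low, Lemma~\ref{le:count} gives $A_j(r)\le1+r/d_j$ for all $j$ and $0\le r\le T$. As $\delta T>0$,
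\begin{equation}\label{served}
A_i(T)=T+1-\sum_{j\ne i}A_j(T)>\frac T{d_i}-(n-2).
\end{equation}
If \eqref{A} holds, then $x_i(t)\le\theta_i+T+1-d_iA_i(T)$, and \eqref{served} gives the bound.

If \eqref{B} holds with $v=s+r$, then \eqref{served} and $A_i(r)\le1+r/d_i$ give
\[
x_i(t)\le y:=T+1-r-d_i\big(A_i(T)-A_i(r)\big)<1+(n-1)d_i .
\]
This suffices when $d_i\le\theta_i$. When $d_i=\lfloor\theta_i\rfloor+1$, the number $y$ is an integer, so $y\le(n-1)d_i\le\theta_i+1+(n-2)d_i$.

The queues are therefore bounded, so each is activated infinitely often. Queue $i$ is activated only when $p_i\ge\pact$, so it is then at least $q_i^{\pact}+f_i-c_i$ in the next slot. It grows until its following activation.
\end{proof}

To recover Theorem~1 of~\cite{CB19}, take $n=2$ and $\eta<1/2$. Let $u$ be the queue attaining $\pact$ and $s$ the other one. In regime $R1$ we have $q_s^{\pact}\ge c_s$. The level $P=\pact$ is then admissible with $d_u=2$ and $d_s=1/\eta$, and Theorem~\ref{th:steady} reads
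\[
f_u\le q_u\le2f_u,\qquad q_s^{\pact}+f_s-c_s\le q_s\le q_s^{\pact}+f_s .
\]

The additive term in Theorem~\ref{th:steady} grows with $n$. For proportional demand, where we write $M=1/\eta$, we now obtain a bound without this growth. The key fact is that runs of high slots are too short for the capacities to matter, however close the load is to $1$.

\begin{lemma}\label{le:short}
Let the demand be proportional and $P=2p^*$. Suppose that $s$ is low and that $s+1,\dots,s+T$ are high. Then $T<\lfloor M\rfloor$, and consecutive activations of a queue $i$ in $[s,s+T]$ are more than $2p^*/w_i$ slots apart.
\end{lemma}
\begin{proof}
Assume first that $T\le\lfloor M\rfloor$. Let $a<t$ be consecutive activations of $i$ in $[s,s+T]$. The slot $t$ is high, so $x_i(t)>\theta_i\ge2p^*/w_i$. Equation \eqref{A} would give $x_i(t)\le\theta_i+T-M\le\theta_i$. Equation \eqref{B} with $v<a$ would give $x_i(t)\le T-M\le0$. So \eqref{B} holds with $v=a$, and $t-a=x_i(t)>2p^*/w_i$.

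It follows that $N_i[s,s+T]\le\lceil Mw_i/(2p^*)\rceil$. Since $\lceil z/2\rceil\le\max(1,z)$ for $z>0$,
\[
T+1\le\sum_i\max(1,Mw_i/p^*)=Mg(p^*)=M .
\]
This excludes $T=\lfloor M\rfloor$. It also excludes longer runs, which begin with a run of that length.
\end{proof}

\begin{theorem}\label{th:level}
Let the demand be proportional with $\rho<1$, and let the weights be arbitrary.
\begin{itemize}
\item[(a)] For any $Q\ge0$, we have $\pmax(t)\le4p^*$ for all $t\ge t_0$, where $t_0$ is given by Corollary~\ref{co:time} with $P=2p^*$.
\item[(b)] If $Q=0$, then $\liminf_{t\to\infty}\pmax(t)\ge\rho^2p^*/8$.
\end{itemize}
\end{theorem}

When $Q=0$ and $\eta$ is small enough, $p^*=\sum_iw_i$ and (a) reduces to the bamboo trimming bound of Kuszmaul~\cite{Kus22}. Our proof of (a) charges each rate $w_i$ twice, as his potential function does. Lemma~\ref{le:short} is what allows this with finite capacities.

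\begin{proof}
\textbf{Upper bound.} Number the queues so that $w_1\ge\dots\ge w_n$. Let $t>t_0$ be high for the level $2p^*$, and let $s$ be the last low slot before $t$. For $1\le r\le t-s+1$, let $j(r)$ be the largest index activated in the $r$ slots $t-r+1,\dots,t$. By Lemma~\ref{le:short} and Proposition~\ref{pr:bal},
\[
r\le\sum_{i\le j(r)}\Big(1+\frac{rw_i}{2p^*}\Big)\le j(r)+\frac r2,
\]
so $j(r)\ge\lceil r/2\rceil$.

Put $z_r=p_{j(r)}(t-r+1)$. The priority of queue $i$ rises by at most $w_i$ per slot, so $p_{j(r)}(t-r)\ge z_r-w_{j(r)}$ for $r\le t-s$. If $j(r+1)\ne j(r)$, then $j(r+1)$ is activated in slot $t-r$ and has the largest priority there. In both cases $z_{r+1}\ge z_r-w_{j(r)}$. Since $z_1=\pmax(t)$ and $z_{t-s+1}\le\pmax(s)\le2p^*$,
\[
\pmax(t)\le2p^*+\sum_{r=1}^{t-s}w_{\lceil r/2\rceil}\le2p^*+2\sum_iw_i\le4p^*.
\]

\textbf{Lower bound.} Now $p_i=w_ix_i$. Let $\ell=\liminf_t\pmax(t)$. Take $\varepsilon>0$ so small that $M+2\varepsilon/\min_iw_i<\lfloor M\rfloor+1$, and put $\ell'=\ell+\varepsilon$. Choose $t_1$ such that $\pmax\ge\ell-\varepsilon$ from $t_1$ on. Then choose $t\ge M$ such that $\pmax(t)\le\ell'$ and every queue is activated in $[t_1,t)$.

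Let $t-a_i$ be the last activation of $i$ before $t$. From $x_i(t)=(x_i(t-a_i)-M)^++a_i$ we get
\[
w_ia_i\le\ell'\qquad\text{and}\qquad\ell'-2\varepsilon\le\pmax(t-a_i)\le\ell'+w_i(M-a_i).
\]
The second relation and the choice of $\varepsilon$ force $a_i\le\lfloor M\rfloor$. Substituting $w_i\le\ell'/a_i$ in it then gives $\pmax(t-a_i)\le\ell'M/a_i$. The $a_i$ are distinct positive integers, so at least $n/2$ of them exceed $n/2$. As $M/n=1/\rho$, the window $I=[t-\lfloor M\rfloor,t-1]$ contains at least $n/2$ slots with $\pmax\le2\ell'/\rho$.

Let $N_i\ge1$ be the number of activations of $i$ in $I$. They cut $I$ into at most $2N_i$ pieces, and each piece contains at most $2\ell'/(\rho w_i)$ of these slots. Hence $N_i\ge n\rho w_i/(8\ell')$, and
\[
g\Big(\frac{8\ell'}{\rho^2}\Big)=\sum_i\max\Big(\eta,\frac{\rho^2w_i}{8\ell'}\Big)\le\eta\sum_iN_i\le1 .
\]
Thus $p^*\le8\ell'/\rho^2$, and we let $\varepsilon\to0$.
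\end{proof}

\subsection{Total time spent in the network}

\begin{proposition}\label{pr:J}
For proportional demand, $J(\gamma)\le Q+Q\gamma_0\sum_i1/\gamma_i+4F(\gamma)$. If moreover $Q=0$, then
\[
\frac{\rho^2}{16}F(\gamma)\le J(\gamma)\le4F(\gamma)\qquad\text{and}\qquad\frac B2\le J^*\le4B .
\]
\end{proposition}
\begin{proof}
By Theorem~\ref{th:level}(a), eventually $q_i\le q_i^{4p^*}$. Summing over $i$ gives the upper bounds on $J(\gamma)$.

Let $Q=0$, and let $a<b$ be consecutive activations of $i$. On the slots $a+1,\dots,b$ the priority $p_i=\gamma_ic_iq_i$ is a positive arithmetic progression ending at $\pmax(b)$, so its mean is at least $\pmax(b)/2$. The gaps $b-a$ are bounded because $q_i$ is bounded. Therefore, for $Q=0$ and any demand,
\begin{equation}\label{avg}
J(\gamma)\ge\frac12\Big(\liminf_{t\to\infty}\pmax(t)\Big)\sum_i\frac1{\gamma_ic_i}.
\end{equation}
Theorem~\ref{th:level}(b) now gives the lower bound on $J(\gamma)$. The bounds on $J^*$ follow from Proposition~\ref{pr:opt} and from the last column of Proposition~\ref{pr:F}.
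\end{proof}

We compare backpressure with the optimum under the condition
\begin{equation}\label{norm}
Q=0\qquad\text{or}\qquad\frac1{\gamma_0}\ge\sum_{i=1}^n\frac1{\gamma_i}.
\end{equation}
It can always be met by the choice of $\gamma_0$. The weights of~\cite{CB19} meet it for every $Q$, since there $1/\gamma_0$ is the downstream capacity $\sum_ic_i$. For the classical weights it requires $Q=0$.

\begin{theorem}\label{th:main}
Assume proportional demand and \eqref{norm}. At every load $\rho<1$, the weights \eqref{new} satisfy
\[
J(\gamma^\star)\le8\,\big(2+\log_2\min(n,k)\big)\,J^* .
\]
More generally, $J(\gamma)\le8RJ^*$ for each choice of $\gamma$ and $R$ in Proposition~\ref{pr:F}. In particular, weights tuned to the load achieve $J(\gamma)\le8J^*$.
\end{theorem}
\begin{proof}
Since $R\ge1$, Propositions~\ref{pr:J}, \ref{pr:F} and~\ref{pr:opt} give $J(\gamma)\le2Q+4RB\le8R(Q+B/2)\le8RJ^*$.
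\end{proof}

\section{Benchmark Junctions}

We now show that these orders cannot be improved, and then drop the assumption of proportional demand. All implied constants are universal. For proportional demand with $Q=0$ and $\rho\ge1/2$, Proposition~\ref{pr:J} gives
\begin{equation}\label{ratio}
\frac{J(\gamma)}{J^*}\ge\frac{F(\gamma)}{256\,B},
\end{equation}
and the equation $g(p^*)=1$ can be written
\begin{equation}\label{balance}
\sum_i\max\big(1,\gamma_ic_i^2/p^*\big)=M .
\end{equation}

\subsection{Single arterial scenario}

\begin{theorem}\label{th:arterial}
Let the capacities be $(k,1,\dots,1)$, with $Q=0$ and proportional demand.
\begin{itemize}
\item[(a)] At load $\rho=n/(n+1)$, the ratio $J(\gamma)/J^*$ is $\Omega(k\kappa)$ for $\gamma_i=1$, is $\Omega(\kappa)$ for $\gamma_i=1/c_i$, and is at most $16$ for $\gamma^\star$.
\item[(b)] For every positive function $h$, there are $n\le\lceil k\rceil+1$ and $\rho\in[1/2,1)$ for which the weights $\gamma_i=h(c_i)$ have ratio $\Omega(k^{1/4})$.
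\end{itemize}
\end{theorem}
\begin{proof}
In all cases $w_2=\dots=w_n$. Put $W=w_1/w_2=k^2\gamma_1/\gamma_2$.

(a) Here $M=n+1$, so \eqref{balance} gives $p^*\ge\gamma_1k^2/2$, and $F\ge(n-1)W/2$. Taking $\mu_i=\eta$ shows that $B\le k+n-1$. Hence
\begin{equation}\label{heavy}
\frac FB\ge\frac{(n-1)W}{2(k+n-1)}\ge\frac{W\kappa}{8k}.
\end{equation}
The first two claims follow from \eqref{ratio}, with $W=k^2$ and $W=k$. The third is Theorem~\ref{th:main} with $R=2$, as there are at most two distinct capacities.

(b) Now $W$ depends neither on $n$ nor on the load. With $n=\lceil k\rceil+1$ and $M=n+1$, inequality \eqref{heavy} gives $F/B\ge W/8$.

Take instead $n=\lceil\sqrt k\rceil+1$ and $M=2n$. Then $p^*\ge(n-1)w_2$, so $F\ge(n-1)\eta k/W\ge k/(4W)$. The frequencies $\mu_1=1/2$ and $\mu_i=\eta$ for $i\ge2$ give $B\le k/n+n-1\le3\sqrt k$. Hence $F/B\ge\sqrt k/(12W)$.

The larger of the two bounds is at least $k^{1/4}/10$, and we apply \eqref{ratio}.
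\end{proof}

For $n=2$, part (a) and Theorem~\ref{th:main} give the gain of order $k$ found in~\cite{CB19}, here for the true total time. For $n\ge k$ they show that $\gamma^\star$ gains a factor of order $k^2$ over the classical weights. By part (b), the rule $\gamma_i=c_i^{-7/4}$ has the best worst-case order in $k$ among rules in which each weight depends only on its own capacity. A logarithmic ratio therefore requires looking at the competing roads, as \eqref{new} does.

\subsection{Unknown load scenario}

\begin{theorem}\label{th:log}
Let $n\ge2$, $k\ge1$ and $Q=0$. There is a junction with at most $n$ upstream queues and heterogeneity at most $k$ with the following property. For every weight vector $\gamma$, some proportional demand with $\rho\in[1/2,1)$ gives
\[
J(\gamma)/J^*=\Omega\big(1+\log\min(n,k)\big).
\]
\end{theorem}
\begin{proof}
Let $L=1+\lfloor\log_{16}\min(n,k)\rfloor$. Since $J(\gamma)\ge J^*$, we may assume $L\ge2$. For $l=1,\dots,L$, let class $C_l$ consist of $n_l=8^{L-l}$ queues of capacity $16^l$. The heterogeneity is $16^{L-1}\le k$, and the number of queues is $n'=(8^L-1)/7\le16^{L-1}\le n$.

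Given $\gamma$, put $S_l=\sum_{i\in C_l}1/(\gamma_ic_i)$, and let $j$ minimize $S_j$. Choose $M=n'+n_j$, so that $\rho=n'/M\in[1/2,1)$. In \eqref{balance} the queues outside $C_j$ contribute at least $n'-n_j$, so those in $C_j$ contribute at most $2n_j$. With the Cauchy--Schwarz inequality,
\[
p^*\ge\frac{16^j}{2n_j}\sum_{i\in C_j}\gamma_ic_i\ge\frac{16^jn_j}{2S_j},\qquad\text{so}\qquad F=p^*\sum_lS_l\ge\frac L2\,16^jn_j .
\]
Now let $\mu_i=\eta\max(1,4^{l-j})$ for $i\in C_l$. This vector lies in $\mathcal M$, because
\[
M\sum_i\mu_i\le n'+\sum_{l>j}n_l4^{l-j}=n'+n_j\sum_{l>j}2^{j-l}\le M .
\]
Therefore
\[
B\le\sum_l\frac{16^ln_l}{\max(1,4^{l-j})}=16^jn_j\sum_l2^{-|l-j|}\le3\cdot16^jn_j .
\]
Thus $F/B\ge L/6$, and \eqref{ratio} concludes the proof.
\end{proof}

\subsection{Unbalanced demand scenario}

When nothing is known about the proportions of the inflows, the weights of~\cite{CB19} are order-optimal.

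\begin{theorem}\label{th:arb}
Consider arbitrary demands with $\rho<1$.
\begin{itemize}
\item[(a)] Under \eqref{norm}, the ratio $J(\gamma)/J^*$ is at most $8n$ for $\gamma_i=1/c_i$, and at most $8nk$ for $\gamma_i=1$.
\item[(b)] Let $Q=0$. For any capacities and any weights, some demand gives a ratio of at least $n/4$. For capacities $(k,1,\dots,1)$ and $\gamma_i=1$, some demand gives a ratio of at least $(n-1)k/4$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Put $\mu_i=(\mu_i^*+\eta_i)/2$. Then $\mu_i\ge\eta_i$, $\sum_i\mu_i<1$ and $\sum_if_i/\mu_i\le2B$. The level $P=\max_jw_j/\mu_j$ is admissible with spacings $d_i=1/\mu_i$. With $\sigma=\max_j\gamma_jc_j/\min_j\gamma_jc_j$, we have $P/(\gamma_ic_i)\le2\sigma B$. By Theorem~\ref{th:steady}, eventually
\[
q_i\le\frac{\gamma_0}{\gamma_i}Q+2\sigma B+(n-1)\frac{f_i}{\mu_i}.
\]
Hence $J(\gamma)\le2Q+4n\sigma B\le8n\sigma J^*$. The two cases are $\sigma=1$ and $\sigma=k$.

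(b) Let $j$ maximize $\gamma_jc_j$. Take $f_j=c_j/3$, and the other inflows so small that $\eta_i<1/(2n-2)$ for $i\ne j$ and $(2n-2)\sum_{i\ne j}f_i\le f_j/2$. Consider the schedule that activates $j$ in every other slot and the other queues in turn in between. Each queue receives less than its capacity between two activations, so eventually it is emptied at every activation. Then $x_j$ alternates between $1$ and $2$, and $x_i\le2n-2$ for $i\ne j$. Hence $J^*\le2f_j$.

Under backpressure $\pmax\ge w_j$, so \eqref{avg} gives $J(\gamma)/J^*\ge\frac14\sum_i\gamma_jc_j/(\gamma_ic_i)$. Both claims follow.
\end{proof}

\section{Conclusion}

We extended the steady-state bounds of~\cite{CB19} to every merge junction with constant inflows below capacity and a constant downstream queue. For proportional demand and $Q=0$, the weights \eqref{new} lower the worst-case ratio to the optimum from order $\min(n,k)$ to order $1+\log\min(n,k)$. This order is the best possible without knowledge of the load.

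The constants were not optimized, so the results do not rank the algorithms on small, mildly heterogeneous junctions. Our lower bounds on the total time of backpressure assume $Q=0$. Random arrivals, phases that activate several movements, and networks with evolving downstream queues are not covered.

\end{document}
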